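# Non-Quadratic Coherent Guaranteed Cost Control of a Lossy Cavity with Time-Varying Uncertainty: The Kerr Exponent Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one bosonic mode with linear loss at rate $\kappa$, subject to a quadratic Hamiltonian perturbation that has norm at most $r$ and varies arbitrarily in time. The margin of a controller is the supremum of those $r$ for which the long-run mean photon number is bounded uniformly over perturbations and over initial states with finite moments. Quadratic controller Hamiltonians have margin at most $\kappa/2$. We study the controller that cancels the nominal Hamiltonian and adds $\chi(a^\dagger a)^p$. Its margin is exactly $\kappa/2$ for $1\le p<2$, is within absolute constant factors of $\kappa+\sqrt{\kappa\chi}$ for $p=2$, and is infinite for $p>2$. The last statement holds for any number of modes under a strict loss condition. No polynomially bounded common Lyapunov operator certifies these controllers for the single mode beyond $\kappa/2$.

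## I. INTRODUCTION

Robust stability of linear quantum systems with an uncertain Hamiltonian has been studied by small gain [2] and Popov [3] methods. Xiang, Petersen and Dong [1] turned the small gain analysis into a design method. They keep the coupling to the fields fixed, add a quadratic controller Hamiltonian, and bound a long-run average cost over a set of perturbations. Later designs use Popov multipliers [4] or a directly coupled linear controller [5].

Two features of [1] suggest a question. First, the perturbation may be non-quadratic there, but the controller may not. Second, one Lyapunov operator serves all perturbations, so the guarantee survives when the perturbation varies arbitrarily in time. How much time-varying uncertainty can be tolerated if the controller is also allowed to be non-quadratic?

We answer this for the lossy cavity in the example of [1], with controllers built from $h(N)=\chi N^p$, where $N$ is the photon number. Nothing is gained for $p<2$. For the Kerr exponent $p=2$, the margin is of order $\kappa+\sqrt{\kappa\chi}$. For $p>2$, one fixed controller, however small $\chi$ is, gives a finite guaranteed cost at every uncertainty level. This last result covers every multimode plant for which the design inequality of [1, Theorem 3] is feasible at some uncertainty level.

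A heuristic explains the threshold. A chirped pump traps a window of photon numbers near $n$, of width $w\approx\sqrt{rn/h''(n)}$, and carries it upward at an exponential rate of order $r$. Photon loss causes diffusion with coefficient about $\kappa n$, which empties the window at rate $\kappa h''(n)/r$. Thus $r^2$ competes with $\kappa h''(n)$. The main difficulty is to prove that no other waveform does essentially better.

The trapping mechanism is parametric autoresonance [6]. It has been studied for prescribed chirps with classical noise [7] and in quantum oscillators [8]. Time-uniform moment bounds under multiphoton dissipation appear in [9], whereas our dissipation stays linear. We know of no earlier determination of the margin against all waveforms.

Several tools are adapted from elsewhere. Lemma 1 is elementary semiclassical calculus [10], and Lemma 3 uses a hypocoercive corrector [11]. Lemma 4 combines a fluctuation–dissipation identity as in [12], a smoothing estimate of Kato type [13], and a two-particle functional in the spirit of interaction Morawetz estimates [14].

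Sections II and III define the systems and the perturbations. Section IV proves the limits on the margin, and Section V proves the cost guarantees. Section VI returns to the example of [1], and Section VII concludes.

## II. QUANTUM SYSTEMS

We use the $(S,L,H)$ description with identity scattering matrix. Let $a$ be the vector of annihilation operators of $d$ modes and $a^\#$ the vector of their adjoints. Put $N=a^\dagger a$ and $M=N+1$. The Hamiltonian is $H=H_1+H_2(t)+H_3$. The nominal part $H_1$ is a quadratic form in $a,a^\#$, and each coupling operator $L_\nu$ is a linear form. The state $\rho$ obeys the master equation dual to

$$\mathcal G(X)=-i[X,H]+\mathcal L(X),\qquad \mathcal L(X)=\tfrac12\sum_\nu\big(L_\nu^\dagger[X,L_\nu]+[L_\nu^\dagger,X]L_\nu\big).$$

Our controllers are

$$H_3=-H_1+h(N),\qquad h(x)=\chi x^p,\quad \chi>0,\ p\ge1. \tag{1}$$

We assume that for some $\kappa>0$ and $c_0$,

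$$\mathcal L(N)\le-\kappa N+c_0. \tag{2}$$

The *cavity* is the case $d=1$, $L=\sqrt\kappa\,a$.

Condition (2) follows from the hypothesis of [1, Theorem 3]. The Lyapunov matrix there is scalar, so $\mathcal G(N)\le-\kappa N+c_0$ for the nominal closed loop. Averaging over conjugation by $e^{i\vartheta N}$ removes $[N,H]$ and fixes $\mathcal L(N)$.

A state is *regular* if all moments of $N$ are finite. Let $H$ be $h(N)$, or zero, plus a quadratic form with locally bounded measurable coefficients. Then a regular initial state has a unique evolution with locally bounded moments (see [9] for general theory). For existence, compress $H$ and $L$ to $\{N\le K\}$. The bound $\mathcal G(M^q)\le C_qM^q$ is uniform in $K$, so the Arzelà–Ascoli theorem gives a limit. Uniqueness follows from identity (11) below with $s=0$, applied to a difference of solutions. The moment bounds justify the trace manipulations below.

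We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt norm and inner product, and $\|\cdot\|_\infty$ for the operator norm. The block of $X$ from the eigenspace $N=k$ to the eigenspace $N=j$ is $X_{jk}$. Deleting the diagonal blocks gives $X_\perp$. We write $X=O(M^\mu)$ if $X$ has finitely many nonzero block diagonals and $\|X_{jk}\|_\infty\le C(k+1)^\mu$. For such $X$, expanding $((j+1)/(k+1))^s$ gives

$$M^sXM^{-s}=X+sM^{-1}[N,X]+O(M^{\mu-2}). \tag{3}$$

## III. PERTURBATIONS OF THE HAMILTONIAN

Let $\mathcal W(r)$ consist of the Hamiltonians

$$H_2(t)=\frac12\begin{bmatrix}a^\dagger&a^T\end{bmatrix}\Delta(t)\begin{bmatrix}a\\a^\#\end{bmatrix},\qquad \Delta=\begin{bmatrix}\Delta_1&\Delta_2\\\Delta_2^\#&\Delta_1^\#\end{bmatrix}=\Delta^\dagger,$$

where $\Delta$ is a deterministic measurable function with $\|\Delta(t)\|_\infty\le r$. The quadratic perturbations of [1] are constant members of $\mathcal W(2\|E\|_\infty^2/\gamma)$, in the notation of that paper. For the cavity, up to a scalar,

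$$H_2=\delta(t)N+\tfrac12\big(u(t)a^{\dagger2}+\bar u(t)a^2\big),\qquad|\delta|+|u|\le r.$$

For $q\ge1$, define the cost and the margin by

$$J_q=\limsup_{T\to\infty}\frac1T\int_0^T\langle N^q\rangle\,dt,\qquad r_q=\sup\Big(\{0\}\cup\{r:\ \sup J_q<\infty\}\Big).$$

The inner supremum is over $H_2\in\mathcal W(r)$ and all regular initial states. Clearly $r_q\le r_1$.

A positive definite quadratic cost has a finite guaranteed value exactly when $J_1$ does. The control penalty of [1] is a multiple of $\sum_x[x,H_3]^\dagger[x,H_3]$, where $x$ runs over the entries of $a$ and $a^\#$. For (1) this operator is $O(M^{2p-1})$, so it is covered by $q=2p-1$.

## IV. PERFORMANCE ANALYSIS

Throughout this section the plant is the cavity.

### A. Quadratic Controllers and Lyapunov Operators

**Theorem 1.**

(i) Every quadratic controller Hamiltonian has $r_q\le\kappa/2$.

(ii) Every controller (1) has $r_q\ge\kappa/2$.

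(iii) Fix a controller (1) and $r>\kappa/2$. No operator $V$ with $0\le V\le CM^m$, for any $C,m$, satisfies an inequality $\mathcal G(V)+N\le\lambda$ for all constant perturbations in $\mathcal W(r)$.

*Proof:* (i) With $\delta=0$, the mean $\alpha=\langle a\rangle$ obeys

$$\dot\alpha=A\alpha-\tfrac\kappa2\alpha-iu\bar\alpha,$$

where $A$ is a traceless real-linear map of $\mathbb C$. Hence $\dot\beta=A\beta$ has a solution with $\inf_{t\ge0}|\beta|>0$. Take $u=ir\beta/\bar\beta$ and a coherent state with $\alpha(0)=\beta(0)$. Then $\alpha=e^{(r-\kappa/2)t}\beta$, and $\langle N\rangle\ge|\alpha|^2$.

(ii) We have $\mathcal G(N)\le-(\kappa-2r)N+r$. By (3), $\mathcal G(M^q)\le-q(\kappa-2r)M^q+CM^{q-1}$, which bounds $J_q$ when $r<\kappa/2$.

(iii) Conjugation by $e^{i\vartheta N}$ permutes the constant perturbations and commutes with the rest of $\mathcal G$. So the diagonal part of $V$ satisfies the same inequalities. It commutes with $h(N)$, so it also satisfies them with $\chi=0$. Integration then gives $J_1\le\lambda$ for $\chi=0$. This contradicts the construction in (i), where $A=0$ and $u$ is constant. $\square$

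### B. Non-quadratic Controllers

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Suppose that either

- $1<p<2$ and $r>\kappa/2$, or
- $p=2$ and $r\ge\max\{2\kappa,C_0\sqrt{\kappa\chi}\}$.

Then, under the controller (1), $\langle N\rangle$ grows exponentially for some smooth $H_2\in\mathcal W(r)$ and some regular initial state.

We take $\delta=0$ and $u=r\exp(-2i\int_0^t\omega)$, with $\omega$ chosen below. In the rotating frame,

$$H=h(N)-\omega(t)N+\tfrac r2(a^{\dagger2}+a^2).$$

The proof uses a lemma comparing $\mathcal G$ with the operator

$$\mathcal A=(h'(x)-\omega+r\cos2\phi)\partial_\phi+(2r\sin2\phi-\kappa)x\partial_x+\tfrac\kappa2x\partial_x^2 .$$

For $F(x,\phi)=\sum_lF_l(x)e^{il\phi}$, put $(\operatorname{Op}F)_{jk}=F_{j-k}(\frac{j+k}2)$ for $j,k\ge0$.

**Lemma 1.** Let $1<p\le2$, $n\to\infty$ and $c\sqrt n\le w\le n/4$. Let $F$ be real and supported in $|x-n|\le w$, with fixed bounds on each derivative in the variables $((x-n)/w,\phi)$. Uniformly in such $F$ and in $\omega$:

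(a) $\|\mathcal G(\operatorname{Op}F)-\operatorname{Op}(\mathcal AF)\|_\infty\le Cn^{-1/2}$.

(b) If $F\ge0$, then $\operatorname{Op}F\ge-Cn^{-1/4}$.

(c) $\operatorname{Op}F\le CM/n$.

(d) For each $\phi_0$, some regular state has $\langle\operatorname{Op}F\rangle=F(n,\phi_0)+o(1)$.

*Proof:* Put $X=\operatorname{Op}F$, $l=j-k$ and $x=(j+k)/2$. Each $w^m\partial_x^mF_l$ decays faster than any power of $l$. The operator norm of a matrix is at most the sum, over its diagonals, of the supremum of the moduli of the entries.

(a) On the support, $h(j)-h(k)=lh'(x)+O(|l|^3/n)$. Also

$$\mathcal L(X)_{jk}=\kappa\big(\sqrt{jk}\,F_l(x-1)-xF_l(x)\big),$$

$$[a^{\dagger2},X]_{jk}=\sqrt{j(j-1)}\,F_{l-2}(x-1)-\sqrt{(k+1)(k+2)}\,F_{l-2}(x+1).$$

Up to $O((1+l^2)/n)$, the three square roots equal $x$, $x+\frac{l-1}2$ and $x-\frac{l-3}2$. Taylor's formula turns the two expressions into

$$\kappa x(-F_l'+\tfrac12F_l'')\qquad\text{and}\qquad-2xF_{l-2}'+(l-2)F_{l-2}.$$

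The errors are $O(n/w^3+1/w+1/n)$ and decay rapidly in $l$. The term with $a^2$ follows by taking adjoints, and the term with $\omega$ is exact.

(b) Cut the indices into intervals of length $K=\lceil\sqrt w\rceil$ and delete the entries joining different intervals. Each remaining block is within $CK/w$ of a Toeplitz matrix with non-negative symbol, and such a matrix is non-negative. Averaging over the $K$ positions of the cuts multiplies the $l$th diagonal of $X$ by $(1-|l|/K)_+$. This changes $X$ by $O(1/K)$.

(c) The operator $X$ is uniformly bounded. Its nonzero entries with $\min(j,k)<n/2$ have $|l|\ge n/2$, so they contribute $O(1/n)$ in norm.

(d) Use the vector $K^{-1/2}\sum_ke^{-ik\phi_0}|k\rangle$, summed over the $K$ integers nearest to $n$. $\square$

*Proof of Theorem 2:* Choose $\phi_0\in(\pi/4,\pi/2)$ with $g=2r\sin2\phi_0-\kappa>0$, and put $\mu=-4\cos2\phi_0>0$. For a large $n_0$, set

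$$n=n_0e^{gt},\quad\omega=h'(n)+r\cos2\phi_0,\quad w=\sqrt{rn/h''(n)},\quad\Omega=rn/w .$$

Then $w\propto n^{(3-p)/2}$ and $\Omega\propto n^{(p-1)/2}\to\infty$. Put $y=(x-n)/w$, $z=\phi-\phi_0$ and $\xi=\sqrt{y^2+z^2}$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(z)=2\sin2\phi_0-2\sin2\phi$, so that $\Phi''(0)=\mu$. In these variables $\partial_t+\mathcal A$ becomes

$$\partial_t+\Omega(y\partial_z-\Phi'\partial_y)+b_1\partial_y+b_2\partial_z+\frac{\kappa x}{2w^2}\partial_y^2, \tag{4}$$

where

$$b_1=\tfrac{p-1}2gy-r\Phi'(z)y,$$

$$b_2=h'(n+wy)-h'(n)-\Omega y+r(\cos2\phi-\cos2\phi_0)=-(\kappa+g)z+O(r\xi^2).$$

On $\xi\le1$, each derivative of $b_1$, $b_2$ and $x/w^2$ is bounded independently of $n$. The diffusion coefficient is at most $D_0=\kappa h''(n_0)/r$.

Let

$$\mathcal H=\tfrac12y^2+\Phi(z)-\frac{3g}{4\Omega}yz.$$

The first-order part of (4), including $\partial_t$, maps $\mathcal H$ to

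$$\big(\tfrac{p-1}2-\tfrac34\big)gy^2-\big(\kappa+\tfrac g4\big)\mu z^2+O(r\xi^3+r^2\xi^2/\Omega), \tag{5}$$

with absolute implied constants. Choose $\epsilon\in(0,1)$ depending only on lower bounds for $g/r$ and $\mu$, and then take $n_0$ large. We can thereby arrange that on the disc $\xi\le\epsilon$, expression (5) is at most $-g\mathcal H/4$ and $\mathcal H\ge(y^2+\mu z^2)/4$.

Put $e_0=\min(1,\mu)\epsilon^2/8$. Fix a smooth, convex, non-increasing function $\Xi$ with $\Xi(0)=1$ that vanishes exactly on $[1,\infty)$. Let $F=\Xi(\mathcal H/e_0)$ on the disc, extended smoothly by zero. By convexity,

$$(\partial_t+\mathcal A)F\ge e_0^{-1}|\Xi'|\,(g\mathcal H/4-D_0).$$

Suppose that

$$D_0\le\eta ge_0 \tag{6}$$

for a sufficiently small absolute constant $\eta$. Then the right side above is non-negative where $\mathcal H\ge e_0/2$, and is at least $-gF/8$ elsewhere. Thus $(\partial_t+\mathcal A+g/8)F\ge0$. This function satisfies the derivative bounds of Lemma 1, because the terms of order $\Omega$ cancel.

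Parts (a) and (b) now give

$$\frac d{dt}\langle\operatorname{Op}F\rangle\ge-\frac g8\langle\operatorname{Op}F\rangle-Cn_0^{-1/4}e^{-gt/4},$$

with $C$ independent of $n_0$. Start from the state in (d). For large $n_0$ we obtain $\langle\operatorname{Op}F\rangle\ge\frac12e^{-gt/8}$ for all $t$. By (c), $\langle M\rangle\ge cn_0e^{7gt/8}$.

It remains to check (6). For $p<2$ it holds for large $n_0$, since $h''(n_0)\to0$. For $p=2$ and $r\ge2\kappa$, take $\phi_0=5\pi/12$. Then $g\ge r/2$ and $\mu=2\sqrt3$, so $e_0$ can be taken absolute. Since $D_0=2\kappa\chi/r$, condition (6) holds when $r\ge C_0\sqrt{\kappa\chi}$. $\square$

## V. COHERENT GUARANTEED COST CONTROLLER DESIGN

In view of Theorem 1(iii), we use a Lyapunov function that is quadratic in the state. For a fixed $s>0$, put

$$\sigma=M^s\rho M^s,\qquad\mathcal D=\|\sigma\|^2+\sum_\nu\|[a_\nu,\sigma]\|^2 .$$

If $2s>q+d/2$, then $M^{q-2s}$ is Hilbert–Schmidt, and

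$$\langle M^q\rangle\le\|M^{q-2s}\|\,\|\sigma\|. \tag{7}$$

We write $o(\mathcal D)$ for a quantity whose modulus is at most $\varepsilon\mathcal D+C_\varepsilon$ for every $\varepsilon>0$. Here $C_\varepsilon$ is independent of the state, the time and the choice of $H_2\in\mathcal W(r)$. The geometric mean of $\mathcal D$ and such a modulus is again $o(\mathcal D)$.

If $\Pi$ projects onto $\{N<K\}$, positivity of $\sigma$ gives $\|\Pi\sigma\|^2\le\|\sigma\|\operatorname{Tr}(\Pi\sigma)\le K^{2s}\|\sigma\|$. Hence

$$\|M^{-\mu}\sigma\|^2=o(\mathcal D)\qquad(\mu>0). \tag{8}$$

### A. Controllers Above the Kerr Exponent

**Theorem 3.** Consider any number of modes satisfying (2), with the controller (1) and $p>2$. For all $r$ and $q$ there is a constant $C$ such that

$$\limsup_{t\to\infty}\langle N^q\rangle\le C$$

for every $H_2\in\mathcal W(r)$ and every regular initial state. In particular, $r_q=\infty$.

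The proof rests on two lemmas, both of which are used again for $p=2$. Put

$$\theta=\sum_\nu[L_\nu,L_\nu^\dagger]\in\mathbb R,\qquad B=-iM^{-1/2}[N,H_2]M^{-1/2}.$$

The operator $B$ is uniformly bounded and has no diagonal blocks.

**Lemma 2.** If $4s\kappa\ge\theta+\kappa$, then for some $c_1>0$,

$$\frac d{dt}\|\sigma\|^2\le-c_1\mathcal D+4s\operatorname{Tr}(\sigma^2B)+o(\mathcal D). \tag{9}$$

For the cavity one can take $c_1=\kappa$.

*Proof:* Let $G=-iH_2-\frac12\sum_\nu L_\nu^\dagger L_\nu$, and write $\tilde X=M^sXM^{-s}$. Then

$$\dot\sigma=-i[h(N),\sigma]+Z,\qquad Z=\sum_\nu\tilde L_\nu\sigma\tilde L_\nu^\dagger+\tilde G\sigma+\sigma\tilde G^\dagger. \tag{10}$$

Expanding the squares gives the identity

$$\frac d{dt}\|\sigma\|^2=-\sum_\nu\|[\tilde L_\nu,\sigma]\|^2+\operatorname{Tr}(\sigma^2P), \tag{11}$$

where $P=\sum_\nu(\tilde L_\nu^\dagger\tilde L_\nu+\tilde L_\nu\tilde L_\nu^\dagger)+2(\tilde G+\tilde G^\dagger)$.

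By (3), up to $O(M^{-1})$, the tildes add $2sM^{-1}\mathcal L(N)$ to each of $\sum L_\nu^\dagger L_\nu$ and $\sum L_\nu L_\nu^\dagger$. They add $-2isM^{-1}[N,H_2]$ to $G+G^\dagger$. Therefore

$$P=\theta+4sM^{-1/2}\mathcal L(N)M^{-1/2}+4sB+O(M^{-1}).$$

By (2) and (8),

$$\operatorname{Tr}(\sigma^2P)\le-\kappa\|\sigma\|^2+4s\operatorname{Tr}(\sigma^2B)+o(\mathcal D).$$

Since $\tilde L_\nu-L_\nu=O(M^{-1/2})$, the tildes in the first term of (11) can be dropped at cost $o(\mathcal D)$.

Finally, the operators $L_\nu,L_\nu^\dagger$ span all linear forms. Otherwise their symbols would have a common zero $\alpha\ne0$. The mean of $\mathcal L(N)$ in the coherent state of amplitude $t\alpha$ would then be independent of $t\in\mathbb R$, contrary to (2). As $\|[L_\nu,\sigma]\|=\|[L_\nu^\dagger,\sigma]\|$, it follows that $\sum\|[L_\nu,\sigma]\|^2\ge c\sum\|[a_\nu,\sigma]\|^2$. For the cavity, $c=\kappa$. $\square$

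Next define

$$S_\nu=(N+d)^{-1/2}a_\nu,\qquad\mathcal TX=\sum_\nu S_\nu XS_\nu^\dagger,\qquad(\Lambda X)_{jk}=(j+k+1)^{1/2}X_{jk}.$$

The map $\mathcal T$ is bounded in Hilbert–Schmidt norm and sends block $(j+1,k+1)$ to block $(j,k)$. For one mode, $(\mathcal TX)_{jk}=X_{j+1,k+1}$.

Put $\lambda_j=h(j+1)-h(j)$. Let $b$ multiply block $(j,k)$ by $b_{jk}=1/(\lambda_j-\lambda_k)$ for $j\ne k$, and by zero for $j=k$. Our corrector is

$$\Psi=\operatorname{Im}\langle b\sigma,\mathcal T\sigma\rangle .$$

**Lemma 3.** With a constant depending only on $d$,

$$\|\Lambda(\mathcal T\sigma-\sigma)\|^2+\|\Lambda(\mathcal T^*\sigma-\sigma)\|^2\le C\mathcal D. \tag{12}$$

(a) If $p>2$, then $|\Psi|\le\varepsilon\|\sigma\|^2+C_\varepsilon$ for every $\varepsilon>0$, and $\dot\Psi=-\|\sigma_\perp\|^2+o(\mathcal D)$.

(b) For the cavity with $p=2$, we have $|\Psi|\le\|\sigma\|^2/(2\chi)$ and, with an absolute constant $C_1\ge1$,

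$$\dot\Psi\le-\|\sigma_\perp\|^2+C_1\frac{r+\kappa}\chi\mathcal D+o(\mathcal D).$$

*Proof:* For a linear form $A$, both $\|\Lambda^{-1}(AX)\|$ and $\|\Lambda^{-1}(XA)\|$ are at most $C\|X\|$. The Leibniz rule therefore gives $\|\Lambda^{-1}[N,\sigma]\|^2\le C\mathcal D$.

Without its tildes, $Z$ equals

$$-i[H_2,\sigma]+\tfrac12\sum_\nu\big([L_\nu,\sigma]L_\nu^\dagger+L_\nu[\sigma,L_\nu^\dagger]\big)+\theta\sigma .$$

Also $\tilde L_\nu-L_\nu=O(M^{-1/2})$ and $\tilde G-G=O(M^0)$. Hence

$$\|\Lambda^{-1}Z\|\le C'\mathcal D^{1/2}+C\|M^{-1/2}\sigma\|. \tag{13}$$

For the cavity, $C'$ is an absolute multiple of $r+\kappa$.

To prove (12), it suffices by self-adjointness to treat $j\ge k$. Commuting one factor through $\sigma$ gives

$$(\mathcal T\sigma)_{jk}=\sqrt{\frac{k+d}{j+d}}\,\sigma_{jk}+\frac{(\sum_\nu[a_\nu,\sigma]S_\nu^\dagger)_{jk}}{\sqrt{j+d}},$$

$$(\mathcal T^*\sigma)_{jk}=\frac{k\,\sigma_{jk}}{\sqrt{(j+d-1)(k+d-1)}}+\frac{(\sum_\nu[a_\nu^\dagger,\sigma]S_\nu)_{jk}}{\sqrt{j+d-1}}.$$

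The second expression is read as zero when $k=0$. In both, the coefficient of $\sigma_{jk}$ is within $(j-k+d)/(j+d)$ of one. The bound on $\Lambda^{-1}[N,\sigma]$ now yields (12).

The term $h(N)$ in (10) contributes $-i(\lambda_j-\lambda_k)\langle\sigma_{jk},(\mathcal T\sigma)_{jk}\rangle$ to the derivative of $\langle\sigma_{jk},(\mathcal T\sigma)_{jk}\rangle$. Consequently

$$\dot\Psi=-\|\sigma_\perp\|^2-\operatorname{Re}\langle\sigma_\perp,\mathcal T\sigma-\sigma\rangle+\operatorname{Im}\langle Z,(b\mathcal T-\mathcal T^*b)\sigma\rangle .$$

The second term is $o(\mathcal D)$ by (8) and (12). For the third, use (13) and

$$((b\mathcal T-\mathcal T^*b)\sigma)_{jk}=b_{jk}((\mathcal T-\mathcal T^*)\sigma)_{jk}+(b_{jk}-b_{j-1,k-1})(\mathcal T^*\sigma)_{jk}, \tag{14}$$

where the last term is absent if $jk=0$.

For $p=2$ we have $b_{jk}=1/(2\chi(j-k))$. The last term of (14) vanishes, and (b) follows from (12).

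For $p>2$, the second differences of $h$ at $m$ are at least $c(m+1)^{p-2}$, and the third differences are $O((m+1)^{p-3})$. Summing between $k$ and $j$, and using $p-3>-1$, gives

$$|b_{jk}|\le C(j+k+1)^{2-p},\qquad|b_{jk}-b_{j-1,k-1}|\le C(j+k+1)^{1-p}.$$

Each fixed block of $\sigma$ is bounded, because $\|\rho\|\le1$. Splitting at a large value of $j+k$ gives the bound on $\Psi$. By (12) and (14), the same splitting gives $\|\Lambda(b\mathcal T-\mathcal T^*b)\sigma\|^2=o(\mathcal D)$. This proves (a). $\square$

*Proof of Theorem 3:* Choose $s$ large enough for (7) and Lemma 2. Since $B$ has no diagonal blocks, there is a constant $A$ with

$$4s|\operatorname{Tr}(\sigma^2B)|\le8s\|B\|_\infty\|\sigma\|\|\sigma_\perp\|\le\tfrac{c_1}2\|\sigma\|^2+A\|\sigma_\perp\|^2. \tag{15}$$

Put $\mathcal V=\|\sigma\|^2+A\Psi$. Lemmas 2 and 3(a) give

$$\dot{\mathcal V}\le-\tfrac{c_1}4\|\sigma\|^2+C,\qquad\big|\mathcal V-\|\sigma\|^2\big|\le\tfrac12\|\sigma\|^2+C.$$

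Thus $\dot{\mathcal V}\le-c\mathcal V+C$, and (7) completes the proof. $\square$

### B. Kerr Controllers

**Theorem 4.** There are absolute constants $c,C_0>0$ such that, for the cavity with the controller (1) and $p=2$,

$$\max\{\kappa/2,\ c\sqrt{\kappa\chi/q}\}\le r_q\le\max\{2\kappa,\ C_0\sqrt{\kappa\chi}\}$$

for all $\kappa,\chi>0$ and $q\ge1$.

Estimate (15) would give only a lower bound of order $\kappa^{2/3}\chi^{1/3}$, because it is linear in $\sigma_\perp$. We show that the *time integral* of $\operatorname{Tr}(\sigma^2B)$ obeys a quadratic bound. This needs a lemma on the dynamics with coefficients frozen near photon number $n$.

On $\ell^2(\mathbb Z)$, let $N|k\rangle=k|k\rangle$, $S|k\rangle=|k-1\rangle$ and $\partial X=SXS^\dagger-X$. For measurable $u$ with $|u|\le r$, put

$$\mathcal KX=-\tfrac i2[uS^{\dagger2}+\bar uS^2,X]+\kappa\,\partial X,\qquad\Gamma=-i(uS^{\dagger2}-\bar uS^2).$$

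**Lemma 4.** Let $T=1/\lceil n^{3/8}\rceil$. Let $Y(t)$, $0\le t\le T$, be an absolutely continuous Hermitian matrix supported on a fixed finite set of entries. Suppose that, for an integrable function $f$,

$$\dot Y=-i[\chi N^2,Y]+n\mathcal KY+R,\qquad\|Y\|^2+n\|\partial Y\|^2\le f,\qquad\|R\|^2\le n^{1/2}f.$$

Then

$$\Big|\int_0^T\operatorname{Tr}(Y^2\Gamma)\Big|\le20r\int_0^T\|Y_\perp\|^2+\varepsilon_n\int_0^Tf,$$

where $\varepsilon_n$ depends only on $n,r,\kappa,\chi$ and tends to zero as $n\to\infty$.

*Proof:* By scaling, assume $\int_0^Tf=T$.

*Step 1: reduction to unitary motion.* Let $U(t)$ be the propagator of $\chi N^2+\frac n2(uS^{\dagger2}+\bar uS^2)$, interrupted by jumps $U\mapsto SU$ at the times of a Poisson process of rate $\kappa n$. Put $X=UY(0)U^\dagger$. Then $\mathbb EX$ solves the equation for $Y$ with $R=0$, and the propagator of that equation is a contraction. Hence

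$$\|\mathbb EX-Y\|\le\int_0^T\|R\|\le n^{1/4}T=o(1).$$

Also $\frac d{dt}\|Y\|^2=-\kappa n\|\partial Y\|^2+2\langle Y,R\rangle$. So $\|Y\|^2$ varies by $o(1)$ and is at most $1+o(1)$. Uniformly in $t$, therefore,

$$\mathbb E\|X-Y\|^2=\|Y(0)\|^2-2\langle\mathbb EX,Y\rangle+\|Y\|^2=o(1).$$

Since $\int_0^T\|\partial Y\|^2\le T/n$, it suffices to prove

$$\mathbb E\Big|\int_0^T\operatorname{Tr}(X^2\Gamma)\Big|\le20r\,\mathbb E\int_0^T\big(\|X_\perp\|^2+\|\partial X\|^2\big)+o(T). \tag{16}$$

*Step 2: few states can be moved far.* Put $A=\int_0^TU^\dagger\Gamma U\,dt$. We claim that

$$\mathbb E\|A\|^2\le CT^2n^{1/2}. \tag{17}$$

On a subinterval $[t_0,t_1]$ of length $\tau\le n^{-1/2}$, define

$$W(t)=\int_0^{t_1-t}e^{i\chi N^2y}\,\Gamma(t+y)\,e^{-i\chi N^2y}\,dy.$$

Its only nonzero entries are $W_{k+2,k}=-i\int_0^{t_1-t}u(t+y)e^{4i\chi(k+1)y}dy$ and their conjugates. For $\tau\le\pi/(2\chi)$, Parseval's identity gives $\|W\|^2\le C\tau$ and $\|\partial W\|^2\le C\tau^3$.

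Between jumps,

$$\frac d{dt}U^\dagger WU=U^\dagger\big(-\Gamma+\tfrac{in}2[uS^{\dagger2}+\bar uS^2,W]\big)U.$$

Here $\|[S^{\pm2},W]\|\le2\|\partial W\|$, and each jump changes $U^\dagger WU$ by $\|\partial W\|$ in norm. If there are $\nu$ jumps, then

$$\Big\|\int_{t_0}^{t_1}U^\dagger\Gamma U\Big\|\le C\tau^{1/2}+C(n\tau+\nu)\tau^{3/2}.$$

The root mean square of the right side is at most $Cn^{-1/4}$. Adding $\lceil T\sqrt n\rceil$ subintervals proves (17).

*Step 3: a state that moves far must overtake many others.* Take a complete orthonormal eigenbasis of $Y(0)$, with eigenvalues $x_\alpha$. Let $\psi_\alpha(t)$ be its image under $U(t)$, and put $\pi_\alpha(j)=|\psi_\alpha(j)|^2$. Between jumps,

$$\dot\pi_\alpha(j)=I_\alpha(j-2)-I_\alpha(j),\qquad I_\alpha(j)=n\operatorname{Im}\big(u\,\overline{\psi_\alpha(j+2)}\,\psi_\alpha(j)\big).$$

The number $\Theta_{\alpha\beta}=\sum_{j>k}\pi_\alpha(j)\pi_\beta(k)$ lies in $[0,1]$ and is unchanged by jumps. It satisfies

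$$\dot\Theta_{\alpha\beta}=\sum_jI_\alpha(j)\big(\pi_\beta(j)+\pi_\beta(j+1)\big)-\sum_jI_\beta(j)\big(\pi_\alpha(j+1)+\pi_\alpha(j+2)\big).$$

Completeness gives $\sum_\beta\pi_\beta(j)=1$ and $\sum_\beta I_\beta(j)=0$, with absolute convergence. Also $2\sum_jI_\alpha(j)=n\langle\psi_\alpha,\Gamma\psi_\alpha\rangle$. Thus $c_{\alpha\beta}=\Theta_{\alpha\beta}(T)-\Theta_{\alpha\beta}(0)$ satisfies

$$|c_{\alpha\beta}|\le1,\qquad\sum_\beta c_{\alpha\beta}=nA_{\alpha\alpha},$$

where $A_{\alpha\alpha}=\langle\psi_\alpha(0),A\psi_\alpha(0)\rangle$. Since $x_\alpha^2\le2(x_\alpha-x_\beta)^2+2x_\beta^2$, it follows that

$$nx_\alpha^2|A_{\alpha\alpha}|\le2\sum_\beta|c_{\alpha\beta}|(x_\alpha-x_\beta)^2+2\|Y(0)\|^2. \tag{18}$$

The bound $|I_\alpha(j)|\le\frac{nr}2(\pi_\alpha(j)+\pi_\alpha(j+2))$ gives

$$|\dot\Theta_{\alpha\beta}|\le nr\sum_{|j-k|\le2}\pi_\alpha(j)\pi_\beta(k).$$

Put $v_j=(X^2)_{jj}-(X_{jj})^2$, so that $\sum_jv_j=\|X_\perp\|^2$. By completeness again,

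$$\sum_{\alpha,\beta}(x_\alpha-x_\beta)^2\pi_\alpha(j)\pi_\beta(k)=v_j+v_k+(X_{jj}-X_{kk})^2.$$

Summing over $|j-k|\le2$ and integrating, we obtain

$$\sum_{\alpha,\beta}|c_{\alpha\beta}|(x_\alpha-x_\beta)^2\le10nr\int_0^T\big(\|X_\perp\|^2+\|\partial X\|^2\big). \tag{19}$$

Now $\int_0^T\operatorname{Tr}(X^2\Gamma)=\sum_\alpha x_\alpha^2A_{\alpha\alpha}$. At most $\|A\|^2/(\vartheta T)^2$ indices have $|A_{\alpha\alpha}|>\vartheta T$. Apply (18) and (19) to these indices, and bound the others directly. This gives

$$\Big|\int_0^T\operatorname{Tr}(X^2\Gamma)\Big|\le20r\int_0^T\big(\|X_\perp\|^2+\|\partial X\|^2\big)+\Big(\vartheta T+\frac{2\|A\|^2}{n\vartheta^2T^2}\Big)\|Y(0)\|^2.$$

Take $\vartheta=n^{-1/24}$. By (17), the last term has expectation $O(n^{-1/24}T)$. This proves (16). $\square$

*Proof of Theorem 4:* Theorems 1(ii) and 2 give everything except the lower bound $c\sqrt{\kappa\chi/q}$. For that bound it suffices to bound $J_q$ uniformly when

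$$r\ge\kappa/2,\qquad576\,C_1q\,r^2\le\kappa\chi. \tag{20}$$

A rotating frame removes $\delta$ and changes only the phase of $u$. Take $s=q$, which is admissible in (7) and Lemma 2. Extend $\sigma$ by zero to $\ell^2(\mathbb Z)$. On non-negative indices $B=\Gamma+O(M^{-1})$, so $\operatorname{Tr}(\sigma^2B)=\operatorname{Tr}(\sigma^2\Gamma)+o(\mathcal D)$.

*Localization.* Choose smooth functions $\zeta_1,\zeta_2:\mathbb R\to[0,1]$ supported in $(-1,1)$. We require that $\sum_{m\in\mathbb Z}\zeta_1(\cdot-m)^2=1$, and that $\zeta_2$ is even and equal to one near zero. For integers $m\ge m_0$, with $m_0$ large, put $n=m^4$ and

$$\varphi_{jk}=\zeta_1\Big(\big(\tfrac{j+k}2\big)^{1/4}-m\Big)\,\zeta_2\Big(\frac{j-k}m\Big),\qquad(Y_m)_{jk}=\varphi_{jk}\sigma_{jk},$$

with $\varphi=0$ at negative indices. On the support of $\varphi$, we have $j-n=O(n^{3/4})$ and $j-k=O(n^{1/4})$. The translation $(j,k)\mapsto(j+1,k+1)$ changes $\varphi$ by $O(n^{-3/4})$. Any fixed translation changes it by $O(n^{-1/4})$.

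The matrix $Y_m$ satisfies the equation of Lemma 4 with

$$R=\varphi\,(Z-j\mathcal K\sigma)+(j-n)\varphi\,\mathcal K\sigma+n\big(\varphi\,\mathcal K\sigma-\mathcal K(\varphi\sigma)\big),$$

where $\varphi$ and $j$ multiply entrywise. Write $|\sigma|$ and $|\partial\sigma|$ for the largest moduli of the entries within distance four of $(j,k)$. We estimate the three terms.

- Both $Z_{jk}$ and $(\mathcal K\sigma)_{jk}$ combine the six entries $\sigma_{j\pm2,k}$, $\sigma_{j,k\pm2}$, $\sigma_{j+1,k+1}$ and $\sigma_{jk}$. In $Z$ each carries an extra factor, such as $\sqrt{j(j-1)}\,(1+O(1/n))$. All six factors equal $j+O(n^{1/4})$. So the first term is $O(n^{1/4}|\sigma|)$.
- We have $\mathcal K=\mathcal K'\partial$, where $\mathcal K'$ is a finite combination of index translations with bounded coefficients. So the second term is $O(n^{3/4}|\partial\sigma|)$.
- By the same factorization and the two translation bounds on $\varphi$, the third term is $O(n^{1/4}|\sigma|+n^{3/4}|\partial\sigma|)$.

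The hypotheses of Lemma 4 therefore hold with

$$f_m=C\sum\big(|\sigma_{jk}|^2+(j+k+1)|(\partial\sigma)_{jk}|^2\big),$$

where the sum is over entries within a fixed distance of the support of $\varphi$. These sets have bounded overlap, so (12) gives $\sum_mf_m\le C\mathcal D$, with $C$ independent of $m_0$. Also $\sum_m\|(Y_m)_\perp\|^2\le\|\sigma_\perp\|^2$.

*Summation.* For Hermitian $X$, put

$$Q(X)=\operatorname{Tr}(X^2\Gamma)-\operatorname{Tr}(X_\perp^2\Gamma)=2\sum_k(X_{kk}+X_{k+2,k+2})\operatorname{Im}(uX_{k,k+2}).$$

The subtracted term has modulus at most $2r\|X_\perp\|^2$. In $\sum_mQ(Y_m)$, each product appearing in $Q(\sigma)$ acquires a bounded weight that tends to one as $k\to\infty$. Hence $Q(\sigma)=\sum_mQ(Y_m)+o(\mathcal D)$ for each fixed $m_0$.

Let $t$ be an integer. For each $m$, divide $[0,t]$ into intervals of length $1/\lceil n^{3/8}\rceil$ and apply Lemma 4 on each. Given $\varepsilon>0$, take $m_0$ large and sum over $m$. This gives

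$$\int_0^t\operatorname{Tr}(\sigma^2B)\le24r\int_0^t\|\sigma_\perp\|^2+\varepsilon\int_0^t\mathcal D+C_\varepsilon t. \tag{21}$$

*The cost bound.* Put $\mathcal V=\|\sigma\|^2+96qr\Psi$. By (20),

$$\frac{48qr}\chi\le1,\qquad96qr\,C_1\frac{r+\kappa}\chi\le\frac\kappa2.$$

The first inequality gives $\mathcal V\ge0$. The second, together with (9), (21) and Lemma 3(b), gives

$$\mathcal V(t)-\mathcal V(0)\le-\frac\kappa4\int_0^t\mathcal D+Ct.$$

So the long-run average of $\|\sigma\|^2$ is at most $4C/\kappa$, for every perturbation and every regular initial state. Inequality (7) and the Cauchy–Schwarz inequality now bound $J_q$. $\square$

## VI. ILLUSTRATIVE EXAMPLE

The example of [1] is the cavity with $H_1=\frac i4(a^{\dagger2}-a^2)$, $E=I$ and $\gamma=1$, so that $r=2$. For time-varying perturbations of this size, the theorems give the following. Here $c'$ and $C'$ are positive absolute constants.

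| Controller | Worst-case value of $J_1$ |
|---|---|
| any quadratic Hamiltonian | infinite if $\kappa<4$ |
| (1) with $1\le p<2$ | finite if $\kappa>4$; infinite if $\kappa<4$, for every $\chi$ |
| (1) with $p=2$ | finite if $\chi\ge C'/\kappa$; infinite if $\kappa\le1$ and $\chi\le c'/\kappa$ |
| (1) with $p>2$ | finite for all $\kappa,\chi>0$ |

Time variation is essential to the failures with $1<p\le2$. For constant $\Delta$ and any $p>1$, the operator $V=\chi N^p+H_2$ is bounded below and commutes with $H$. Then $\mathcal G(V)=\mathcal L(V)\le-cN^p+C$, so $J_1$ is bounded over the constant perturbations in any $\mathcal W(r)$.

## VII. CONCLUSION

For a lossy cavity with time-varying quadratic uncertainty, the controllers (1) can improve on the small gain margin only from the Kerr exponent onward. At that exponent the margin for the mean photon number is of order $\kappa+\sqrt{\kappa\chi}$. Above it the margin is infinite, also for multimode plants satisfying (2). We have not determined the best constants in the Kerr law or the optimal finite values of the cost. The instability in Theorem 2 is proved for a suitably chosen initial state, as the definition of the margin permits.

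## REFERENCES

[1] C. Xiang, I. R. Petersen and D. Dong, "Performance analysis and coherent guaranteed cost control for uncertain quantum systems," arXiv:1404.3884.

[2] I. R. Petersen, V. Ugrinovskii and M. R. James, "Robust stability of uncertain quantum systems," arXiv:1203.2676.

[3] M. R. James, I. R. Petersen and V. Ugrinovskii, "A Popov stability condition for uncertain linear quantum systems," arXiv:1303.1654.

[4] C. Xiang, I. R. Petersen and D. Dong, "Performance analysis and coherent guaranteed cost control for uncertain quantum systems using small gain and Popov methods," arXiv:1508.06377.

[5] C. Xiang, I. R. Petersen and D. Dong, "Guaranteed cost dynamic coherent control for uncertain linear quantum systems," arXiv:1508.02485.

[6] E. Khain and B. Meerson, "Parametric autoresonance," *Phys. Rev. E*, vol. 64, 036619, 2001.

[7] O. Sultanov, "Capture into parametric autoresonance in the presence of noise," arXiv:1702.06352.

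[8] I. Barth and L. Friedland, "Quantum phenomena in a chirped parametric anharmonic oscillator," arXiv:1402.4643.

[9] P. Gondolf, T. Möbus and C. Rouzé, "Energy preserving evolutions over bosonic systems," arXiv:2307.13801.

[10] M. Zworski, *Semiclassical Analysis*. American Mathematical Society, 2012.

[11] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, no. 950, 2009.

[12] T. D. Drivas and G. L. Eyink, "A Lagrangian fluctuation–dissipation relation for scalar turbulence. Part I," *J. Fluid Mech.*, vol. 829, 2017.

[13] T. Kato, "Wave operators and similarity for some non-selfadjoint operators," *Math. Ann.*, vol. 162, 1966.

[14] J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao, "Global existence and scattering for rough solutions of a nonlinear Schrödinger equation on $\mathbb R^3$," *Comm. Pure Appl. Math.*, vol. 57, 2004.
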